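# The worst-case number of pivots of the scaling premultiplier algorithm for minimum cost flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orlin's scaling premultiplier algorithm solves the minimum cost flow problem with $O(nm\min(\log nC,\ m\log n))$ primal network simplex pivots, where $n$ is the number of nodes, $m$ is the number of arcs, and $C$ bounds the integer arc costs. We first show that the unchanged algorithm makes only $O(nm\min(\log nC,\ m))$ pivots. We then construct instances, with prescribed starting bases, for all $n\le m\le n^2$ and $C\ge n^2$. If parallel arcs are allowed and $m\ge n^{1+\sigma}$ for a fixed $\sigma>0$, the new bound is attained when admissible arcs are chosen by a least-index rule. At all densities, and without parallel arcs, it is attained within a factor of $O(\log n)$. We also give instances with parallel arcs on which every rule for choosing admissible arcs makes $\Omega(\min(nm\log nC,\ m^2))$ pivots.

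*Keywords:* Minimum cost flows; Network simplex; Premultipliers; Cost scaling; Lower bounds

## 1. Introduction

The network simplex algorithm is a standard method for the minimum cost flow problem (see, for example, [1]). Zadeh [2] showed that it can take exponentially many pivots, and Tarjan [3] found a subexponential pivot rule. The first polynomial rule that never increases the cost is the *scaling premultiplier algorithm* of Orlin [4], which builds on the cost scaling method of Goldberg and Tarjan [5]. It has $O(\min(\log nC,\ m\log n))$ scaling phases of $O(nm)$ pivots each. As far as we know, the resulting $O(nm^2\log n)$ is still the best published strongly polynomial bound for such a rule, and no examples have been given that approach either of Orlin's bounds. In this paper, we determine how far the analysis of this algorithm can be improved.

We prove that every execution makes $O(nm^2)$ pivots. We then prove the lower bounds in the following table. Here $n\le m\le n^2$, $C\ge n^2$, and $\kappa=\min(\log C,m)$. The algorithm starts from a prescribed basis and its ordinary simplex multipliers.

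| Choice of admissible arc | Parallel arcs allowed, as in [4] | No parallel arcs |
|---|---|---|
| A least-index rule | $\Omega\big(nm\kappa/\lceil\log\kappa/\log(2m/n)\rceil\big)$ | $\Omega(nm\kappa/\log\kappa)$ |
| Every rule | $\Omega(nm\min(\log C,\ m/n))$ | $\Omega(nm\min(\sqrt{\log C},\ m/n))$ |

For $m\ge n^{1+\sigma}$, the first entry shows that the worst case is $\Theta(nm\min(\log nC,m))$. The entry below it shows that, when $\log C\le m/n$, no way of choosing admissible arcs improves on $O(nm\log nC)$. Every pivot that we count is non-degenerate and changes the spanning tree.

Several earlier results are closely related. Tarjan [6] reduced the time per pivot of Orlin's algorithm. Borgwardt et al. [7] improved the diameter bound of [4] to a linear one, but their result does not concern the path that the algorithm takes. The closest precedent is the work of Radzik and Goldberg [8]. They removed a factor of $\log n$ from the analysis of minimum mean cycle canceling [9] and proved a matching lower bound. Our upper bound shares their idea of measuring arcs by their optimal reduced costs, and it uses an arc fixing argument that originates with Tardos [10].

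Two parts of our examples are also borrowed. The network of Lemma 4 is a zero-cost variant, with parallel arcs, of Zadeh's nested network [2] in the form given by Disser and Skutella [11]. The device of repeatedly filling and emptying $\Theta(m)$ arcs goes back to Zadeh [12]; see also [8,13].

The difficulty particular to premultipliers is that a phase ends as soon as every node has been eligible. To prolong a phase, we hide a node behind a long path of tree arcs with negative reduced costs. By the end of the phase, each of these arcs has left the tree or has had its reduced cost raised to zero. So the path must be rebuilt in every phase, up to $\Theta(m)$ times, out of $O(m)$ arcs in all. We construct a *timer* that makes the algorithm do this rebuilding itself, and an *engine* that forces $\Theta(m)$ pivots for every few arcs of the path that are used up.

### 1.1. Notations and definitions

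The network has node set $N$, arc costs $c$, lower and upper bounds on the arc flows, and node supplies. We assume that an optimal flow exists, and we put $C=\infty$ if the costs are unrestricted. Logarithms have base 2.

The residual network of a flow $x$ is $G(x)$. For node potentials $\pi$, the reduced cost of a residual arc is $c^\pi_{ij}=c_{ij}-\pi_i+\pi_j$. An arc is *free* if its flow is strictly between its bounds. As in [4], basic feasible flows are assumed to be non-degenerate, so the free arcs form the spanning tree of the basis. We discuss this assumption for our examples in Section 6.

### 1.2. Overview of the paper

Section 2 reviews the algorithm, and Section 3 proves the upper bound. In Section 4, we introduce a class of networks, called rings, on which the algorithm has a simple description. In Section 5, we join two rings to obtain our examples. In Section 6, we choose the parameters and derive the lower bounds.

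## 2. The scaling premultiplier algorithm

Each tree arc is residual in both directions. Unless its reduced cost is zero, exactly one direction has negative reduced cost, and we call that direction a *negative tree arc*. The tree arcs of zero reduced cost divide the nodes into *flat components*.

**Definition 1.** The potentials $\pi$ are *premultipliers* if all negative tree arcs point towards a common root. The flat component $S$ of the root is the set of *eligible* nodes. Equivalently, $S$ is the only flat component that no negative tree arc leaves.

**Definition 2.** A phase has a parameter $\varepsilon$ and maintains a node set $N^*$. Node $i$ is *awake* if $i\in N^*$ or $\pi_i$ is a multiple of $\varepsilon/4$. A residual non-tree arc $(i,j)$ is *admissible* if $i$ is eligible and awake and $c^\pi_{ij}\le-\varepsilon/4$.

In these terms, the algorithm of [4, Section 4] is the following.

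```
algorithm scaling-premultiplier;
  start from a basic feasible flow x and premultipliers π;
  while x is not optimal do                     {one phase}
    ε := the largest value of −c^π over G(x);  N* := N;
    while N* ≠ ∅ do
      if some arc is admissible then pivot on one such arc
      else update;

procedure update;
  remove the nodes of S from N*;
  if N* ≠ ∅ then raise π on S by the least Δ > 0 that brings
    a negative tree arc to reduced cost 0, or brings the
    potential of a node of S to a multiple of ε/4;
```

A *rule* decides which admissible arc enters. A *least-index rule* fixes in advance an order on all arcs and their reversals, and takes the first admissible one.

We use the following facts from [4, Lemmas 3, 6, 9 and 11, and the proof of Lemma 10].

**Lemma 1** (Orlin). *The algorithm maintains premultipliers, and the following hold.*

(a) *During a phase, $c^\pi\ge-\varepsilon$ on $G(x)$. The next phase has parameter at most $\varepsilon/2$.*

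(b) *During a phase, no potential increases by more than $3n\varepsilon/2$.*

(c) *Between two pivots of a phase in which the same arc $(i,j)$ enters, in either direction, $\pi_i+\pi_j$ increases by at least $\varepsilon/2$.*

(d) *There are $O(\min(\log nC,\ m\log n))$ phases.*

## 3. An upper bound on the number of pivots

Let $\varepsilon_k$ be the parameter of phase $k$, and let $\rho_k$ be the largest increase of a potential in that phase. By Lemma 1(c), phase $k$ has at most

$$m(1+4\rho_k/\varepsilon_k) \tag{1}$$

pivots. We will show that $\sum_k\rho_k/\varepsilon_k=O(nm)$.

Fix an optimal flow $x^*$ and optimal potentials $\pi^*$. Write $c^*=c^{\pi^*}$, so that $c^*\ge0$ on $G(x^*)$. Let $T_k$ be the set of arcs that are in the tree at some time in phase $k$, and let $B_k=\sum_{e\in T_k}|c^*_e|$.

**Lemma 2.** *If $e\in T_k$, then $|c^*_e|\le n\varepsilon_k$.*

**Proof.** Suppose that $c^*_e\ne0$, and let $x$ be a flow of phase $k$ in which $e$ is free. Since $x^*_e$ is at a bound, $x_e\ne x^*_e$. Decomposing $x^*-x$ gives a cycle $W$ of $G(x)$ that uses $e$ in one direction and whose reversal lies in $G(x^*)$. Every arc of $W$ has $c^*\le0$. Hence $-|c^*_e|\ge c^*(W)=c^\pi(W)\ge-n\varepsilon_k$. □

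**Lemma 3.** *For $k\ge2$, we have $\rho_k\le B_{k-1}+B_k$.*

**Proof.** Put $h=\pi-\pi^*$. Let $h^k$ be its value at the end of phase $k$, and let $\mu_k=\min_jh^k_j$.

Suppose that $i$ is eligible at some moment of phase $k$. For any node $j$, the tree path $P$ from $j$ to $i$ satisfies $0\ge c^\pi(P)=c^*(P)-h_j+h_i$. So at that moment $h_i\le h_j+B_k\le h^k_j+B_k$.

Every node $i$ belongs to $S$ in some update of the phase. Immediately after the last such update, $i$ is still eligible and $h_i=h^k_i$. Therefore

$$\mu_k\le h^k_i\le\mu_k+B_k\qquad\text{for all } i \text{ and all } k\ge1 .$$

Now let $j$ be a node removed from $N^*$ by the last update of phase $k$. This node is never raised in the phase, and so $\mu_k\le h^k_j=h^{k-1}_j\le\mu_{k-1}+B_{k-1}$. It follows that $h^k_i-h^{k-1}_i\le\mu_k+B_k-\mu_{k-1}\le B_{k-1}+B_k$. □

**Theorem 1.** *For every starting basis, every vector of starting premultipliers and every rule, the scaling premultiplier algorithm makes $O(nm\min(\log nC,\ m))$ pivots.*

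**Proof.** By Lemmas 1(b) and 3, for $k\ge2$,

$$\frac{\rho_k}{\varepsilon_k}\le\sum_{e\in T_{k-1}\cup T_k}\min\Big(\frac{3n}2,\ \frac{2|c^*_e|}{\varepsilon_k}\Big).$$

Fix an arc $e$, and let $l$ be the last phase with $e\in T_l$. For $k\le l$, Lemmas 1(a) and 2 give $|c^*_e|/\varepsilon_k\le n2^{k-l}$. So $e$ contributes at most $4n$ to these phases together. It contributes at most $3n/2$ to phase $l+1$, and nothing afterwards.

Adding the first phase gives $\sum_k\rho_k/\varepsilon_k\le(11nm+3n)/2$. By (1) and Lemma 1(d), the number of pivots is at most $22nm^2+6nm+O(m^2\log n)=O(nm^2)$. The bound $O(nm\log nC)$ is Orlin's. □

## 4. Links and rings

**Definition 3.** A *link* of *length* $R$ and *step* $\theta$ is a network with a source, a sink, and a sequence $x^0,\dots,x^R$ of arc flows within their bounds, with the following properties.

1. The free arcs of $x^j$ form a spanning forest with two components. The *upstream part* contains the source and the *downstream part* contains the sink. A residual arc from the former to the latter is a *crossing arc*.
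2. The flow $x^{j+1}$ is obtained from $x^j$ by sending $\theta$ units along the source-to-sink path formed by free arcs and one crossing arc $e_j$.

A *bundle* is a link of $R$ parallel arcs of capacity $\theta$ that are filled one after another. A *drive* is a bundle whose costs are negative and strictly increasing in that order. All our other links have zero costs.

A rule *follows* a zero-cost link if, whenever all crossing arcs of $x^j$ are admissible, it selects none of them other than $e_j$. The empty arcs of a zero-cost bundle are interchangeable. So, after renaming them, *every rule follows a zero-cost bundle*. A least-index rule can be made to follow much longer links.

**Lemma 4.** *For $q\ge1$ and $r\ge0$ there is a zero-cost link $H(q,r)$ with step 1, length $3(2q)^r-2$, $2r+2$ nodes and $4qr+1$ arcs, which is followed by a least-index rule. It has no parallel arcs if $q=1$.*

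**Proof.** Exchanging the terminals of a link and reversing its sequence gives another link, its *reverse*. We prove two further properties by induction on $r$:

(i) Neither the link nor its reverse has a crossing arc at its last flow.

(ii) A single order makes the least-index rule follow both.

Let $H(q,0)$ be one arc of capacity 1. Suppose that $H=H(q,r)$ has source $\alpha$, sink $\omega$ and length $R$. Add a new source $\alpha'$, a new sink $\omega'$, and four families of $q$ parallel arcs of capacity $R+2$:

$$X=(\alpha',\alpha),\qquad X'=(\omega,\omega'),\qquad Y=(\alpha',\omega),\qquad Y'=(\alpha,\omega').$$

Initially one arc of $X$ and one arc of $X'$ carry one unit, and the other new arcs are empty. Perform the following list $q$ times, omitting items 5 and 6 the last time.

1. Perform the $R$ steps of $H$, entering through $X$ and leaving through $X'$.
2. Send a unit along $\alpha',\omega,\omega'$. This starts an arc of $Y$ and fills the free arc of $X'$.
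3. Send a unit along $\alpha',\alpha,\omega'$. This starts an arc of $Y'$ and fills the free arc of $X$.
4. Perform the $R$ steps of the reverse of $H$, entering through $Y$ and leaving through $Y'$.
5. Send a unit along $\alpha',\alpha,\omega'$. This starts an arc of $X$ and fills the free arc of $Y'$.
6. Send a unit along $\alpha',\omega,\omega'$. This starts an arc of $X'$ and fills the free arc of $Y$.

After each step exactly two new arcs are free. They lie in $X$ and $X'$, in $X$ and $Y$, or in $Y$ and $Y'$. Thus we have a link, and its length $R'$ satisfies $R'+2=2q(R+2)$. At its first and last flows, $H$ carries $x^0$. Moreover, $Y,Y'$ are empty at the first flow and $X,X'$ are full at the last. This gives (i).

Put the arcs of $H$ and their reversals first, in the inductive order. Order the new arcs by the time at which they are started. Order their reversals so that an arc filled later comes earlier.

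In items 1 and 4, performed or undone, the first crossing arc is correct by induction. In the other items no arc of $H$ crosses, either by (i) or because $H$ lies within one part. When such an item is performed, all crossing arcs are new arcs not yet started, and the required one is the next to be started. When it is undone, all crossing arcs are reversals of full new arcs, and the required one was filled last. This gives (ii). □

**Definition 4.** A *ring* is a cyclic sequence of links in which the sink of each link is the source of the next. Each link has *breakpoints* $f_0,f_0+\theta,\dots,f_0+R\theta$, and no two links share a breakpoint. The flow $x(f)$ on a link equals $x^j$ at $f=f_0+j\theta$ and is linear in between.

Increasing $f$ sends flow around the ring. Suppose that $f$ is a breakpoint. The link that owns it is *open*. This link carries some $x^j$, and its *current arc* is $e_j$. Every other link is *closed*. It lies strictly between some $x^j$ and $x^{j+1}$, and its free arcs are the forest of $x^j$ together with its *current arc* $e_j$. In either case, the parts of the link are those of $x^j$.

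The free arcs therefore form a spanning tree of the ring. A pivot on the current arc of the open link moves $f$ to the next breakpoint.

**Definition 5.** Fix $\delta>0$. The *load* of a link with current arc $e$ is $-c^\pi_e/\delta$. The potentials are *regular* on the ring if:

- all free arcs other than current arcs have reduced cost zero;
- all loads are integers, and only an open drive may have a negative load;
- the open link has load at most 1;
- all full arcs of drives have non-positive reduced cost.

The *front* of the ring is the flat component of its tree that contains the source of the open link.

The loads sum to $-1/\delta$ times the total cost of the current arcs of the drives. This sum is positive, since our rings contain drives. In a zero-cost link of load $\lambda$, each part has constant potential, and the upstream part is higher by $\lambda\delta$.

A ring with regular potentials has exactly one next *move*.

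- **Raise.** If the open link has load at most 0, add $\delta$ to the potentials of the front. This transfers one unit of load to the open link from the nearest link upstream that has positive load.
- **Advance.** If the open link has load 1, pivot on its current arc. It closes with load 1, and the owner of the next breakpoint opens. If that link is a drive, its load decreases by $1/\delta$ times the increase in the cost of its current arc.

In our examples a zero-cost link will open only when its load is 0. All its nodes then have equal potentials, so its load remains 0. Under this condition both moves preserve regularity.

**Lemma 5.** *Let a ring be part of a network whose tree contains the tree of the ring. Suppose that $\varepsilon=4\delta$, that all nodes are awake, and that the premultipliers are regular on the ring.*

(a) *The eligible nodes of the ring are either none or exactly the front.*

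(b) *Every residual arc in a link of load $\lambda$ has reduced cost at least $-\delta\max(\lambda,0)$.*

(c) *The ring contains an admissible arc if and only if the front is eligible and the open link has load 1. Under a rule that follows the zero-cost links, the only ring arc that can enter is the current arc of the open link.*

**Proof.** If $S$ meets the ring, the intersection is a flat component of the ring's tree that no negative tree arc leaves. All negative tree arcs of the ring point towards the front. This proves (a).

In a zero-cost link, crossing arcs have reduced cost $-\lambda\delta$, and the other residual arcs have non-negative reduced cost. In a drive, reversals of used arcs have non-negative reduced cost, and later arcs cost strictly more than the current arc. This proves (b).

It also shows that an arc of negative reduced cost must leave the upstream part of a link of positive load. If that link is closed, a negative tree arc leaves this part, which is therefore not eligible. If it is open, its load is 1 and its upstream part lies in the front. Its arcs of reduced cost at most $-\delta$ are then the current arc in a drive, and all crossing arcs in a zero-cost link. This proves (c). □

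## 5. The timer and the engine

Our network has positive integer parameters $K$, $p$ and $M$. Put

$$D=8p+9,\qquad w=3p+1,\qquad \eta=\frac1{100M},\qquad \delta_k=4^{K+1-k}\quad(0\le k\le K+1).$$

The network consists of two rings, which share a single node $t$, and one additional node $y$.

The *timer* has links $E,L_1,\dots,L_D$ in this order. The drive $E$ goes from $t$ to $s$. The link $L_i$ goes from $v_{i-1}$ to $v_i$, where $v_0=s$ and $v_D=t$.

The *engine* has two halves. The first goes from $t$ to a node $a$ through links $P,Z,F_1,\dots,F_8$. The second returns from $a$ to $t$ through links $Q,F'_1,\dots,F'_8$. The links $P$ and $Q$ are drives.

The breakpoints and costs are as follows, with $k$ and $j$ ranging over integers. Each ring has its own parameter $f$.

| Link | Step | Breakpoints | Cost of the arc started there |
|---|---|---|---|
| $E$ | $1$ | $k$ | $-D\delta_k$ |
| $L_i$, $i\ge2$ | $1$ | $k+(D+1-i)/(D+1)$ | $0$ |
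| $L_1$ | $2$ | $k+D/(D+1)$, $k$ odd | $0$ |
| $P$ | $w$ | $kw$ | $-4\delta_k$ |
| $Q$ | $w$ | $kw+1/20$ | $-4\delta_k$ |
| $F_i$ | $1$ | $j+(10-i)/20$ | $0$ |
| $Z$ | $2w$ | $kw+10/20$, $k$ even | $0$ |
| $F'_i$ | $1$ | $j+(19-i)/20$ | $0$ |

The timer starts at $f=1$ and the engine at $f=w$. Each drive has one arc for each $k=0,\dots,K+1$. The sequence of a zero-cost link begins at its last listed breakpoint below the starting value.

The links $L_1,L_2,Z$ are bundles of length $K+1$. The other $L_i$ have length at least $K+1$, and the $F_i,F'_i$ have length at least $Kw+1$. Each of these may be a bundle or a link from Lemma 4. Throughout this section, the rule is assumed to follow all zero-cost links.

The *core* consists of $M$ arcs $(t,y)$ and $M$ arcs $(y,a)$, all of cost 0 and capacity $2\eta$. Initially one arc $(y,a)$ carries $\eta$, and the other core arcs are empty. We write $z$ for the total flow on the arcs $(t,y)$. The supplies are those that make the initial flow feasible. Thus the arcs $(y,a)$ always carry $z+\eta$ in total, and

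$$0\le z\le(2M-1)\eta<1/50. \tag{2}$$

**Definition 6.** In its *$k$th starting state*, each ring has regular potentials for $\delta=\delta_k$, with the following loads.

- The engine is at $f=kw$, so $P$ is open. The links $F'_1,\dots,F'_5$ have load 4, and the others have load 0.
- For $k\ge2$, the timer is at its last breakpoint below $k$. The open link is $L_1$ for even $k$ and $L_2$ for odd $k$. It has load 0, and all other links have load 4.
- For $k=1$, the timer is at $f=1$, with the loads in (3b) below.

The initial potentials are determined by the first starting states together with $\pi_t=0$ and $\pi_y=\pi_a$. They are premultipliers with root $t$. We replace them by simplex multipliers in Section 6.

We first study each ring alone. Fix $k\le K$ and write $\delta=\delta_k$. Let $\tau_k=3D-3$ for odd $k$ and $\tau_k=3D-2$ for even $k$. The *script* of a ring is its sequence of moves from the $k$th starting state to the next one. At the end of the script, passing from $\delta_k$ to $\delta_{k+1}$ multiplies all loads by 4.

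**Lemma 6.** *The timer reaches its next starting state. Its script raises $t$ exactly $\tau_k$ times. After the last of these raises, either the open link has load 1 or $t$ is outside the front. Exactly one node of the timer is never raised, and the final front contains this node and not $t$.*

**Proof.** If $k\ge2$, the script begins with one raise, which does not involve $t$, and one advance. Then $E$ opens and its load falls by $3D$. For every $k$, the loads of $(E;L_1,\dots,L_D)$ are now

$$(3-3D;\ 1,4,4,\dots,4)\quad\text{for even } k, \tag{3a}$$

$$(4-3D;\ 3,1,4,\dots,4)\quad\text{for odd } k. \tag{3b}$$

Their sum is $D$. The next $\tau_k$ moves raise $t$, and then $E$ closes with load 1.

The links $L_D,L_{D-1},\dots$ now open in turn. Suppose inductively that, when $L_i$ opens, $E$ and $L_{i+1},\dots,L_D$ have load 1. Then $L_1,\dots,L_i$ hold $i-1$ units. Each of them had positive load in (3), and units have since been removed only from the last positive one. Hence $L_i$ has load 0. If $i\ge2$, it takes a unit from one of $L_1,\dots,L_{i-1}$ and closes, which continues the induction. Since $E$ keeps its load, $t$ stays outside the front.

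The script ends when $L_2$ opens if $k$ is even, and when $L_1$ opens if $k$ is odd. The open link then has load 0 and all other links have load 1, as required.

Measure potentials in units of $\delta$, relative to the starting value of $\pi_s$. For $i\ge3$, every node of $L_i$ starts at potential at most $-4(i-2)$ and ends at potential at least $-(i-1)$. So it is raised. The only other nodes are $s$ and $v_1$. For even $k$, node $s$ goes from 0 to 1, while $v_1$ stays at 0. For odd $k$, node $s$ stays at 0, while $v_1$ rises to 0 from a negative value. In both cases, the node that is not raised is the source of the final open link. □

**Lemma 7.** *The engine reaches its next starting state. Its script raises every node of the engine. It raises $t$ exactly $\tau_k$ times, the last time in its final move. The script contains $w$ consecutive rounds with the following properties.*

(a) *At the start of the script and at the end of each round, $\pi_a-\pi_t=4\delta$.*

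(b) *At some moment of each round, $\pi_a-\pi_t=-4\delta$.*

(c) *By the end of the first round, $t$ has been raised at least 21 times.*

**Proof.** One raise of $t$ brings $P$ to load 1, and $P$ closes. Then $Q$ opens with load $-12$ and receives 13 units. The first comes from $P$, without raising $t$. The other twelve come from the links $F'_i$, and these raises include $t$. Then $Q$ closes. There are now 8 units of load, all on the second half.

In a round, $F_8,\dots,F_1$ open in turn, each with load 0. Each takes a unit from the second half by a raise that includes $t$. All 8 units are then on the first half. If $k$ is even and this is the first round, $Z$ opens next and takes the unit of $F_8$, again raising $t$. Finally $F'_8,\dots,F'_1$ open in turn, each with load 0. Each takes a unit from the first half without raising $t$. The round ends with load 1 on each $F'_i$.

After $w$ rounds, $P$ opens with load $-3$. Three raises of $t$ take the units of $F'_8,F'_7,F'_6$ and produce the next starting state. For odd $k$, the number of raises of $t$ is

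$$1+12+8w+3=24p+24=3D-3,$$

and for even $k$ it is one more.

Until the last round ends, $(\pi_a-\pi_t)/\delta$ equals 4 minus the total load on the first half. This gives (a) and (b), and (c) follows from the count above. Finally, all potentials in the engine are at most $\pi_t+20\delta$ at the start and at least $\pi_t$ at the end. Since $\tau_k>20$, every node is raised. □

We next show that the algorithm must carry out both scripts, however it interleaves them with pivots in the core.

**Definition 7.** A state of the whole network is *proper* if:

1. all potentials are multiples of $\delta$;
2. exactly one core arc is free, and it carries $\eta$;
3. each ring has the free arcs and potentials of some stage of its script;
4. the timer has the flow of that stage;
5. the two halves of the engine carry $x(f_1)$ and $x(f_2)$, where $f_2=f_1+z$ and the half containing the open link is at the breakpoint of that stage.

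In Lemmas 8 and 9, we consider a phase with $\varepsilon=4\delta_k$ that begins in a proper state, with both rings in their $k$th starting states. We follow it up to the moment at which the timer completes its script.

**Lemma 8.** *The phase does not end before this moment, and all its states up to and including this moment are proper. Each pivot on a core arc changes the tree and changes $z$ by $\eta$.*

**Proof.** In a proper state all nodes are awake, $y$ is a leaf of the tree, and Lemma 5 applies to both rings. There are three kinds of steps.

*An update.* No arc is admissible. By Lemma 5, each ring either misses $S$, or meets $S$ in its front and has an open link of load at most 0. If the timer meets $S$, its next scripted move therefore raises that front. So the node that its script never raises is not in $S$, and the phase does not end.

All potentials and all reduced costs of tree arcs are multiples of $\delta$, and hence $\Delta=\delta$. Thus each ring that meets $S$ makes its next move. The engine cannot run past the end of its script in this way. Indeed, at that point its front contains $t$, which has been raised $\tau_k$ times. By Lemmas 5 and 6, $t$ belongs to $S$ in no further update.

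*A pivot on a ring arc.* By Lemma 5(c), the current arc of an open link of load 1 enters. In the timer this is an advance. In the engine, $f_1$ and $f_2$ increase equally. Distinct breakpoints differ by at least $1/20$, whereas $f_2-f_1<1/50$ by (2). So the first link to reach a breakpoint is the one given by the script, and the other links have the free arcs given by the script.

*A pivot on a core arc.* The basic cycle contains the tree arc at $y$. This arc is not parallel to the entering arc, since the cycle has negative cost. The rest of the cycle is the tree path between $t$ and $a$, which runs through the half of the engine that has no open link.

The entering arc has residual capacity $2\eta$, and the tree arc at $y$ has residual capacity $\eta$. Sending $\eta$ units changes $z$, and the parameter of that half, by $\eta$. It preserves $f_2=f_1+z$, so by (2) that half reaches no breakpoint. Hence the tree arc at $y$ is the unique leaving arc, and the new state is proper. □

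**Lemma 9.** *By the end of the engine's first round, $t$, $a$ and $y$ have been raised. From then on, every residual core arc has reduced cost at least $-\delta$. Each later round contains at least $2(2M-1)$ pivots on core arcs.*

**Proof.** A core arc becomes residual only as the reversal of an entering arc, and its reduced cost is then positive. Its reduced cost decreases only when its tail is raised. Just before such a raise, it is either a tree arc with an eligible tail or an inadmissible arc with an eligible tail. Its reduced cost is a multiple of $\delta$, and is therefore non-negative. So a residual core arc always has reduced cost at least $-4\delta$, and at least $-\delta$ once its tail has been raised.

Apply the first bound to both directions of the tree arc at $y$. Whenever $\pi_a=\pi_t+4\delta$, we obtain $\pi_t-4\delta\le\pi_y\le\pi_t+8\delta$. By Lemma 7(a) and (c), all of $t,a,y$ have been raised by the end of the first round.

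After that, a residual path of two core arcs has reduced cost at least $-2\delta$. When $\pi_a-\pi_t=4\delta$, there is thus no residual path $a,y,t$, and $z=0$. When $\pi_a-\pi_t=-4\delta$, there is no residual path $t,y,a$, and $z=(2M-1)\eta$. The count follows from Lemmas 7 and 8. □

**Lemma 10.** *Each of the first $K$ phases makes at least $6p(2M-1)$ non-degenerate pivots that change the tree.*

**Proof.** We show by induction that phase $k$ begins as assumed in Lemmas 8 and 9. This holds for $k=1$, since the initial state is proper and its smallest reduced cost is $-4\delta_1$.

Phases are finite, so by Lemma 8 the timer completes its script in phase $k$. Node $t$ has then been raised $\tau_k$ times, so the engine has completed its script too. Lemma 9 gives $2(w-1)(2M-1)=6p(2M-1)$ pivots.

The front of the timer now excludes $t$. It is therefore a flat component of the whole tree that no negative tree arc leaves, and it equals $S$. No arc is admissible, so the next step is an update. By Lemmas 6, 7 and 9, every node outside $S$ has been raised. Hence this update ends the phase without changing $\pi$.

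The largest load is now 1. By Lemmas 5(b) and 9, the next parameter is $\delta_k=4\delta_{k+1}$. The flow is not optimal, since the timer contains a negative cycle. This completes the induction. □

## 6. Lower bounds on the number of pivots

We first remove the need for specially chosen premultipliers.

**Lemma 11.** *After adding $D+5$ arcs and changing the initial basis, Lemma 10 holds for an execution that starts from simplex multipliers.*

**Proof.** The links of positive initial load are $L_1,\dots,L_D$ and $F'_1,\dots,F'_5$. Consider one of them, with initial load $\lambda$. Its current arc $e_0$ is empty in $x^0$. Add an uncapacitated *twin* parallel to $e_0$, of cost $\lambda\delta_1$, and move the flow of $e_0$ to the twin. All tree arcs now have reduced cost zero, and the first parameter is still $4\delta_1$.

Call a link *pending* until its twin leaves the tree. We identify a state of the new network with a state of the old one by moving the flow of each twin back to $e_0$.

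A pending link lies within one flat component. If this component is eligible, then all crossing arcs of $x^0$ are admissible, and of these the rule can select only $e_0$. That pivot exchanges $e_0$ for its twin and leaves the identified state unchanged.

At an update, therefore, no pending link meets $S$, and $S$ is the eligible set of the identified state. In particular, a link keeps its positive load while it is pending, and so it is not due to open. Every other admissible arc lies in the core or in an open link of load 1, and its pivot is treated exactly as in Lemma 8. Hence the proofs of Lemmas 8–10 apply to the identified states. All of these links open in the first phase, so none is pending at its end.

Finally, the potential difference between two nodes of such a link never exceeds $\lambda\delta_1$. So a twin that has left the tree keeps a non-negative reduced cost. It neither enters again nor affects $\varepsilon$. □

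**Lemma 12.** *A family of $g$ parallel arcs can be made non-parallel by adding $O(\sqrt g)$ nodes and arcs, without changing the executions of the algorithm.*

**Proof.** Make $\lceil\sqrt g\rceil$ copies of each endpoint, and let the $g$ arcs join distinct pairs of copies. Join each copy to its original by a zero-cost arc of very large capacity that is initially half full, and adjust the supplies accordingly. Give each copy the potential of its original. The joining arcs remain in the tree with reduced cost zero. Thus a copy is eligible, awake, raised, or in $N^*$ exactly when its original is. □

All bases met in the first $K$ phases are non-degenerate. So a sufficiently small perturbation of the supplies, as used in [4] to make every basis non-degenerate, changes none of these pivots. The artificial arcs of [4] may also be added with zero flow. Their cost exceeds $2D\delta_0$, which bounds all potential differences, so their reduced costs stay positive.

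In the next two theorems, $n$ is sufficiently large, $n\le m\le n^2$, and $C\ge n^2$. An *instance* has at most $n$ nodes, at most $m$ arcs, integer costs of absolute value at most $C$, and a starting basis. The algorithm starts from the simplex multipliers of this basis, normalized by $\pi_t=0$. By Lemmas 10–12, our instances force $\Omega(KpM)$ pivots.

In both proofs, $\gamma>0$ is a sufficiently small absolute constant and $M=\lceil\gamma m\rceil$. We will always have $K\le\lceil\gamma\log C\rceil$ and $16D\le n$. The largest absolute cost is then $D4^{K+1}\le nC^{2\gamma}\le C$.

**Theorem 2.** *There is an instance on which every rule makes $\Omega(nm\min(\log C,\ m/n))$ pivots. There is an instance without parallel arcs on which every rule makes $\Omega(nm\min(\sqrt{\log C},\ m/n))$ pivots.*

**Proof.** Let all links be bundles, so that every rule follows them. The network has $O(p)$ nodes and $O(Kp+M)$ arcs. For the first claim, take $p=\lceil\gamma n\rceil$ and $K=\lceil\gamma\min(\log C,\ m/n)\rceil$.

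For the second, take $K=\lceil\gamma\min(\log C,\ (m/n)^2)\rceil$ and $p=\lceil\gamma n/\sqrt K\rceil$. Since $(m/n)^2\le m$, we again have $Kp=O(\gamma m)$. Applying Lemma 12 to all parallel families adds

$$O\big(p\sqrt K+\sqrt{Kp}+\sqrt M\big)=O(\sqrt\gamma\,n)$$

nodes and arcs. The number of pivots is $\Omega(KpM)=\Omega(nm\sqrt K)$. □

We can now prove our main result.

**Theorem 3.** *Let $\kappa=\min(\log C,m)$. There is an instance on which a least-index rule makes*

$$\Omega\left(\frac{nm\kappa}{\lceil\log\kappa/\log(2m/n)\rceil}\right)$$

*pivots, and an instance without parallel arcs on which a least-index rule makes $\Omega(nm\kappa/\log\kappa)$ pivots.*

*In particular, fix $\sigma>0$ and allow parallel arcs. For $n^{1+\sigma}\le m\le n^2$ and $C\ge n^2$, the largest number of pivots over all instances and rules is $\Theta(nm\min(\log nC,\ m))$.*

**Proof.** Take

$$K=\lceil\gamma\kappa\rceil,\qquad q=\lceil m/n\rceil,\qquad r=\lceil\log\kappa/\log 2q\rceil,\qquad p=\lceil\gamma n/r\rceil .$$

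Let $L_3,\dots,L_D$ be copies of $H(q,r)$, whose length is at least $3\kappa-2\ge K+1$. Let the sixteen links $F_i,F'_i$ be copies of $H(1,\lceil\log(Kw+1)\rceil)$, each of size $O(\log n)$. Any order that extends the orders of Lemma 4 gives a least-index rule that follows all zero-cost links.

The network has $O(pr+\log n)=O(\gamma n)$ nodes and $O(pqr+K+M+\log n)=O(\gamma m)$ arcs. The algorithm makes $\Omega(KpM)=\Omega(nm\kappa/r)$ pivots, which proves the first claim.

For the second claim, use $q=1$ instead. The only parallel families are six bundles of $O(K)$ arcs, the two families of the core, and $O(p)$ pairs formed by twins. Lemma 12 removes them with $O(\sqrt\gamma\,n)$ additional nodes and arcs.

Finally, suppose that $m\ge n^{1+\sigma}$. Since $\kappa\le n^2$, the denominator in the first bound is at most $\lceil2/\sigma\rceil$. Also $\log C=\Theta(\log nC)$. Theorem 1 gives the matching upper bound. □

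Two gaps remain for $C\ge n^2$. For sparse networks, and for networks without parallel arcs, Theorems 1 and 3 differ by a factor of $O(\log\kappa)$. For unrestricted costs, the best rule for choosing admissible arcs makes between $\Omega(m^2)$ and $O(nm^2)$ pivots in the worst case, and we do not know its exact order.
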